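\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\calH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ulim}{\lim_{\mathcal U}}
\newcommand{\erad}{\hat{\mathfrak R}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\title{\textbf{Collapse, Rigidity, or Linear Growth:\\
A Tits-Type Alternative for the Statistical Cost of Depth}}
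\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which layers can make depth statistically cheap. Networks of depth $k$
built from a finite class of layers can always be learned from $O(k)$ samples,
and several mechanisms are known under which far fewer suffice. We prove a
converse. For every finite class of piecewise smooth layers, either the hidden
states collapse onto sets of vanishing volume, or the Jacobians preserve a
measurable field of distributions of directions, or random networks of depth at
most $k$ keep a constant mean distance from every linear space of dimension
$e^{ck}$. In the third case, for uniform inputs and one fixed output layer, the
Rademacher complexity has order $\sqrt{k/n}$, the sample complexity has order
$k$, and every kernel method needs exponentially many samples. A second theorem
reaches the same lower bounds for smooth layers that may lose volume but expand
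distances. The proofs combine an entropy bound for operator-valued martingales
with microlocal defect measures. For example, any two non-constant additive
coupling layers acting on the two coordinates of the torus are in the third
case, however close they are to the identity.
\end{abstract}

\section{Introduction}

Suppose the layers of a network are fixed and only their number $k$ varies.
How many samples does the depth cost? \citet{Sonoda} bound this cost by the
metric entropy of the set of compositions, and they show that contraction,
equicontinuity and nilpotent structure keep the entropy bounded or logarithmic
in $k$. These are sufficient conditions. Their lower bound assumes that many
compositions are separated on the sample, and their branching example shows that
this is a real assumption: it has exponentially many uniformly separated
compositions, yet a logarithmic cost on every sample. So it remained open what
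structure layers must have for depth to be cheap, and what depth buys when it is
not cheap.

\paragraph{The model.}
We use the state-transition model of \citet{Sonoda}. Hidden layers are self-maps
of a state space $\X$, taken from a class $F$, and $B(k,F)$ consists of their
compositions of length at most $k$. With a class $H$ of output layers, the
networks of depth at most $k$ form $\calH_k=H\circ B(k,F)$. Here $\X$ is a cube
or a torus, and the inputs are uniform.

\paragraph{Message and evidence.}
Depth can be cheap only if the layers collapse the hidden states or preserve a
geometric structure. Otherwise its cost is linear, and its advantage over
kernel methods is exponential. We prove this in three parts.
\begin{enumerate}
\item[(1)] (Section~\ref{sec:alt}.) Every finite class of piecewise smooth
layers is collapsing, or rigid, or generates networks whose approximate linear
dimension grows exponentially in $k$ (Theorem~\ref{thm:alt}). We assume no
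invertibility, ergodicity, expansion or separation.
\item[(2)] (Section~\ref{sec:diss}.) For smooth invertible layers with a
stationary density, collapse can be replaced in this statement by the absence of
a positive Lyapunov exponent (Theorem~\ref{thm:diss}).
\item[(3)] (Sections~\ref{sec:stat} and~\ref{sec:use}.) Exponential dimension
forces $\Omega(k)$ samples for every estimator, which is sharp for finite $F$,
and $e^{\Omega(k)}$ samples for every kernel method (Theorem~\ref{thm:stat}).
We verify it for coupling, expanding and residual layers.
\end{enumerate}

\paragraph{Background and position.}
The model for the statement is the alternative of \citet{Tits}: a finitely
generated linear group is virtually solvable or contains a free group. Our
notion of rigidity is the obstruction in the invariance principle for Lyapunov
exponents \citep{Furstenberg,Ledrappier,AvilaViana}. That principle concerns the
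growth of derivatives, whereas we need many networks to be far apart in $L^2$.
Such separation can be deduced from exponential mixing of the two-point motion,
where that is known \citep{BCG}. The closest work is that of \citet{DD}, who
obtain an essential spectral gap by pseudodifferential methods for smooth
volume-preserving diffeomorphisms that expand every covector on average; see
also \citet{DDZ} and \citet{BenardZhang}. Such uniform hypotheses can fail for
the layers treated here, which may have kinks and folds or fix an open set
pointwise.

Two ideas in the proof are borrowed. Sublinear entropy forces almost invariance,
as in the theory of random walks on groups \citep{KV}; we use an operator form
of this, related to the amenable representations of \citet{Bekka}. Directions of
oscillation are recorded by the defect measures of \citet{Tartar} and
\citet{Gerard}.

\paragraph{Relation to the theory of deep ReLU networks.}
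Lower bounds on the capacity of deep networks, and separations from shallow
networks or kernels, usually rely on designed networks
\citep{Bartlett,Telgarsky,Safran,Ganguli} or on wide Gaussian layers
\citep{Poole,Das}. For iterates of one unimodal map, \citet{Sanford} relate
depth separation and VC dimension to topological entropy. Counting oscillations
cannot give our results: the layers $x\mapsto2x$ and $x\mapsto3x$ of the torus
create exponentially many oscillations, but only $O(k^2)$ networks. The step
from dimension bounds to kernel lower bounds is standard \citep{KMS}. What is
new is the dimension bound itself, for layers that are given rather than
designed.

\paragraph{Roadmap.}
Section~\ref{sec:setting} gives the definitions, Sections~\ref{sec:alt}
to~\ref{sec:stat} state the theorems, and Section~\ref{sec:use} gives examples
and limitations. All proofs are in the appendix.

\section{Setting}\label{sec:setting}

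\paragraph{Learning problem.}
Let $\X$ be $[0,1]^d$ or $\TT^d=\RR^d/\mathbb Z^d$, let $\mu$ be Lebesgue
measure, and let $\|\cdot\|$ be the norm of $L^2=L^2(\mu)$. The class $H$ is a
finite set of Borel maps $\X\to[-1,1]$. An output layer is \emph{nondegenerate}
if all its level sets are null, as for a non-constant affine function. The
learner sees i.i.d.\ pairs $(X_i,\psi(X_i)+\zeta_i)$, $i\le n$, where
$X_i\sim\mu$, the noise $\zeta_i$ is independent standard Gaussian, and
$\psi\in\calH_k$. For $S=(X_1,\dots,X_n)$ and random signs $\sigma_i$, put
$\erad_S(\calH_k)=\EE_\sigma\sup_{\psi\in\calH_k}\frac1n\sum_i\sigma_i\psi(X_i)$.

\paragraph{Random networks and their dimension.}
Fix a probability measure $\nu$ with support $F$. Draw independently layers
$f_1,f_2,\ldots\sim\nu$, a uniform $h\in H$, and a uniform depth
$J_k\in\{1,\dots,k\}$. Write
\[
g_j=f_j\circ\cdots\circ f_1,\qquad \psi_j=h\circ g_j,\qquad
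G_k=g_{J_k},\qquad \Psi_k=h\circ G_k ,
\]
with $g_0=\mathrm{id}$. Thus $\Psi_k$ is a random member of $\calH_k$. We say
that \emph{depth is incompressible} if there are $c,\eps>0$ such that, for all
large $k$,
\begin{equation}\label{eq:inc}
\EE\dist(\Psi_k,V)\ge\eps
\quad\text{for every linear subspace $V\subset L^2$ with }\dim V\le e^{ck}.
\end{equation}

\paragraph{Collapse and rigidity.}
The layers \emph{collapse} if the expected total variation distance between the
hidden distribution $(G_k)_*\mu$ and $\mu$ tends to $1$. Equivalently, a typical
deep network sends almost all inputs into a set of vanishing volume.

A probability density $p$ is \emph{stationary} if
$\int f_*(p\mu)\,d\nu(f)=p\mu$. An invertible matrix $A$ acts on the unit sphere
$\Sp\subset\RR^d$ by $\xi\mapsto A\xi/|A\xi|$. An \emph{invariant direction
field} over $p$ is a measurable family $(m_x)$ of probability measures on $\Sp$
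such that
\begin{equation}\label{eq:field}
m_x=\bigl(Df(x)^\top\bigr)_*m_{f(x)}
\qquad\text{for $\nu\otimes p\mu$-almost every }(f,x).
\end{equation}
The layers are \emph{rigid} if such a field exists over some stationary density.

\paragraph{Standing assumptions.}
Theorem~\ref{thm:alt} uses the first assumption, and Theorem~\ref{thm:diss} uses
the second.

\begin{assumption}[Finitely many piecewise smooth layers]\label{ass:fin}
$F$ is finite. Each $f\in F$ is Borel, is $C^\infty$ on an open set of full
measure, and maps null sets to null sets.
\end{assumption}

This covers ReLU blocks of any width, with or without clipping, and all smooth
blocks. If $p$ is stationary then $\nu(f)f_*(p\mu)\le p\mu$. By Sard's theorem,
$Df$ is therefore invertible $p\mu$-almost everywhere, so \eqref{eq:field} makes
sense.

\begin{assumption}[Smooth invertible layers]\label{ass:smooth}
$\X=\TT^d$, the class $F$ is a compact subset of $\mathrm{Diff}^\infty(\TT^d)$,
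possibly infinite, and $p$ is a stationary density. The output layers are
$H=\{\cos2\pi x_i,\ \sin2\pi x_i:i\le d\}$.
\end{assumption}

\section{Depth is cheap only under collapse or rigidity}\label{sec:alt}

\begin{theorem}[The alternative]\label{thm:alt}
Under Assumption~\ref{ass:fin}, at least one of the following holds.
\begin{enumerate}
\item[(i)] The layers collapse.
\item[(ii)] The layers are rigid.
\item[(iii)] Depth is incompressible for every $H$ that contains a nondegenerate
output layer.
\end{enumerate}
\end{theorem}

\paragraph{Reading the theorem.}
Cases (i) and (ii) are measurable forms of the known mechanisms. Contractions
collapse. Isometries preserve the uniform measure on directions, and
upper-triangular shears preserve a point mass. Conversely, the stabilizer of a
probability measure on $\Sp$ is compact modulo scalars or permutes finitely many
proper subspaces \citep[Section~3.2]{Zimmer}. So the only way to escape (iii)
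without collapse is to look, at first order, conformal or block triangular.

\paragraph{Idea of the proof.}
Reveal the layers of a random network one at a time. Its conditional covariance
operator is a martingale. If the networks lie near a space of dimension $r$,
this martingale has only about $\log r$ of von Neumann entropy to lose. When
$\log r=o(k)$, most steps barely move it, so the covariance hardly depends on
which layer comes next. The covariance also records the directions in which the
networks oscillate near each point, and a layer transports these directions by
$Df^\top$. In the limit this gives \eqref{eq:field}. If the networks do not
oscillate, we compose the output layer with rapidly oscillating functions and
repeat the argument.

\section{Losing volume does not by itself make depth cheap}\label{sec:diss}

Layers can shrink volume and still stretch some directions. Under
Assumption~\ref{ass:smooth}, stretching is measured by the mean positive part of
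the top Lyapunov exponent,
\[
\lambda^+=\lim_{k\to\infty}\frac1k\,\EE\int\log^+\|Dg_k(x)\|_{\rm op}\,p(x)\,dx .
\]

\begin{theorem}[The alternative for dissipative layers]\label{thm:diss}
Under Assumption~\ref{ass:smooth}, either $\lambda^+=0$, or the layers are rigid,
or depth is incompressible.
\end{theorem}

Here the hidden distributions may become singular, and the limit used for
Theorem~\ref{thm:alt} is unavailable. We reveal only a small fraction of the
layers, and we work at exponentially high frequencies, where the hidden
densities still look smooth.

\section{The cost and the benefit of incompressible depth}\label{sec:stat}

Call an estimator a \emph{kernel method} if its output lies in a subspace of
$L^2$ of dimension at most $n$ that is chosen without seeing the labels. This
includes kernel ridge regression with any fixed kernel, such as a neural tangent
kernel, and every estimator that is linear in the labels. The subspace may
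depend on $F$, $H$, $k$ and the inputs.

\begin{theorem}[Linear cost, exponential benefit]\label{thm:stat}
Suppose that \eqref{eq:inc} holds. There is $c_1>0$ such that the following hold
for all large $k$.
\begin{enumerate}
\item[(i)] (Complexity.) $\EE_S\erad_S(\calH_k)\ge c_1\sqrt{k/n}$ for all
$n\ge k$.
\item[(ii)] (All estimators.) If $n\le c_1k$, every estimator satisfies
$\sup_{\psi\in\calH_k}\EE\|\hat\psi-\psi\|\ge\eps/8$.
\item[(iii)] (Kernel methods.) If $n\le e^{ck}$ and the target is $\Psi_k$, every
kernel method satisfies $\EE\|\hat\psi-\Psi_k\|\ge\eps$, even without noise.
\end{enumerate}
If $F$ is finite, then also:
\begin{enumerate}
\item[(iv)] (Sharpness.) $\erad_S(\calH_k)=O(\sqrt{k/n})$, and least squares over
$\calH_k$ reaches any fixed accuracy with $O(k)$ samples.
\item[(v)] (Shallower networks in parallel.)
$\EE\dist(\Psi_k,\operatorname{span}\calH_\ell)\ge\eps$ for all $\ell\le c_1k$.
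\end{enumerate}
\end{theorem}

For finite classes outside collapse and rigidity, the variance profile of
\citet{Sonoda} is therefore exactly $\sqrt k$, and no intermediate profile
occurs. The input distribution is the same at every depth, and the separation on
the sample is now a conclusion.

\section{Using the alternative}\label{sec:use}

\subsection{A recipe and three examples}

First exclude collapse, which is automatic when the layers preserve volume, or
show that $\lambda^+>0$. Then show that \eqref{eq:field} has no solution. This
equation involves one layer at a time. Appendix~\ref{app:ex} carries out the
checks for the following examples.

\begin{example}[Two coupling layers]\label{ex:coupling}
On $\TT^{d'}\times\TT^{d'}$, let $F$ consist of the additive coupling layers
\citep{Dinh}
\[
(s,t)\mapsto(s,\,t+a(s)),\qquad (s,t)\mapsto(s+b(t),\,t).
\]
Here $a,b:\TT^{d'}\to\RR^{d'}$ are Lipschitz and smooth on open sets of full
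measure, for instance piecewise linear. Suppose that each of $Da$ and $Db$ is
invertible on some set of positive volume. Then depth is incompressible for
every nondegenerate output layer. For $d'=1$ the condition says only that $a$
and $b$ are not constant. They may be arbitrarily small and may vanish outside
arbitrarily short intervals.
\end{example}

\begin{example}[Non-invertible layers]\label{ex:expanding}
On $\TT^d$, let $F$ consist of $x\mapsto2x$ and a smooth map $f$ with
$\sup_x\|Df(x)^{-1}\|_{\rm op}<1$. If no probability measure on $\Sp$ is fixed by
all the matrices $Df(x)^\top$, then depth is incompressible for every
nondegenerate output layer.
\end{example}

\begin{example}[Residual layers with a random bias]\label{ex:residual}
On $\TT^d$, let $f(x)=x+\phi(x)+b$. The map $\phi$ is drawn from a compact subset
of $C^\infty(\TT^d,\RR^d)$ on which $\|D\phi\|_{\rm op}<1$, and $b$ is uniform and
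independent of $\phi$. Let $H$ be as in Assumption~\ref{ass:smooth}, and put
$A=I+D\phi(x)$ with $x$ uniform. Suppose that products of independent copies of
$A$ have a positive top Lyapunov exponent, and that no probability measure on
$\Sp$ is almost surely fixed by $A^\top$. Then depth is incompressible, although
the layers collapse unless $\det A=1$ almost surely.
\end{example}

\subsection{Where the alternative is silent}

Cheap depth requires collapse or rigidity, but the converse fails. Adding an
unused coordinate to Example~\ref{ex:coupling} makes it rigid without changing
its cost. In dimension one every stationary density carries an invariant field,
so the theorems have content only for $d\ge2$. The constants in \eqref{eq:inc}
come from a compactness argument and are not explicit. For infinite $F$ we prove
only lower bounds.

\section{Conclusion}

For a finite class of piecewise smooth layers, a sublinear cost of depth implies
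collapse or an invariant direction field. When neither is present, deep networks
are learned from $\Theta(k)$ samples, while kernel methods need exponentially
many. It remains open to classify the rigid case, and to treat collapsing layers
that have no stationary density.

\begin{thebibliography}{99}\small
\bibitem[Avila and Viana(2010)]{AvilaViana} A.~Avila and M.~Viana. Extremal
Lyapunov exponents: an invariance principle and applications. \emph{Invent.
Math.} 181, 2010.
\bibitem[Bartlett et~al.(2019)]{Bartlett} P.~Bartlett, N.~Harvey, C.~Liaw and
A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise
linear neural networks. \emph{JMLR} 20, 2019.
\bibitem[Bekka(1990)]{Bekka} M.~Bekka. Amenable unitary representations of
locally compact groups. \emph{Invent. Math.} 100, 1990.
\bibitem[B\'enard and Zhang(2026)]{BenardZhang} T.~B\'enard and Z.~Zhang.
Rigidity and equidistribution of random walks by diffeomorphisms near the
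conservative regime. arXiv:2605.27008.
\bibitem[Blumenthal et~al.(2023)]{BCG} A.~Blumenthal, M.~Coti Zelati and
R.~Gvalani. Exponential mixing for random dynamical systems and an example of
Pierrehumbert. \emph{Ann. Probab.} 51, 2023.
\bibitem[Das et~al.(2019)]{Das} A.~Das, S.~Gollapudi, R.~Kumar and R.~Panigrahy.
On the learnability of deep random networks. arXiv:1904.03866.
\bibitem[DeWitt and Dolgopyat(2025)]{DD} J.~DeWitt and D.~Dolgopyat. Conservative
coexpanding on average diffeomorphisms. arXiv:2503.06855.
\bibitem[DeWitt et~al.(2026)]{DDZ} J.~DeWitt, D.~Dolgopyat and Z.~Zhang.
Ergodicity of (co)expanding on average random dynamical systems.
arXiv:2605.21199.
\bibitem[Dinh et~al.(2014)]{Dinh} L.~Dinh, D.~Krueger and Y.~Bengio. NICE:
non-linear independent components estimation. arXiv:1410.8516.
\bibitem[Furstenberg(1963)]{Furstenberg} H.~Furstenberg. Noncommuting random
products. \emph{Trans. AMS} 108, 1963.
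\bibitem[Ganguli and Constantinescu(2026)]{Ganguli} A.~Ganguli and
E.~Constantinescu. A function-space dichotomy for compositional learning:
exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.
\bibitem[G\'erard(1991)]{Gerard} P.~G\'erard. Microlocal defect measures.
\emph{Comm. PDE} 16, 1991.
\bibitem[H\"ormander(1985)]{Hormander} L.~H\"ormander. \emph{The Analysis of
Linear Partial Differential Operators III}. Springer, 1985.
\bibitem[Kaimanovich and Vershik(1983)]{KV} V.~Kaimanovich and A.~Vershik. Random
walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem[Kamath et~al.(2020)]{KMS} P.~Kamath, O.~Montasser and N.~Srebro.
Approximate is good enough: probabilistic variants of dimensional and margin
complexity. \emph{COLT}, 2020.
\bibitem[Krengel(1985)]{Krengel} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter,
1985.
\bibitem[Ledrappier(1986)]{Ledrappier} F.~Ledrappier. Positivity of the exponent
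for stationary sequences of matrices. In \emph{Lyapunov Exponents}, Lecture Notes
in Math. 1186, 1986.
\bibitem[Ledrappier and Young(1988)]{LY} F.~Ledrappier and L.-S.~Young. Entropy
formula for random transformations. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem[Liu and Qian(1995)]{LQ} P.-D.~Liu and M.~Qian. \emph{Smooth Ergodic
Theory of Random Dynamical Systems}. Lecture Notes in Math. 1606, 1995.
\bibitem[Neyman(2013)]{Neyman} A.~Neyman. The maximal variation of martingales of
probabilities and repeated games with incomplete information. \emph{J. Theoret.
Probab.} 26, 2013.
\bibitem[Poole et~al.(2016)]{Poole} B.~Poole, S.~Lahiri, M.~Raghu,
J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural
networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Safran(2026)]{Safran} I.~Safran. Every layer counts: an exponential
$L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
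\bibitem[Sanford and Chatziafratis(2021)]{Sanford} C.~Sanford and
V.~Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond
Sharkovsky's theorem. arXiv:2110.10295.
\bibitem[Seeley(1965)]{Seeley} R.~Seeley. Integro-differential operators on
vector bundles. \emph{Trans. AMS} 117, 1965.
\bibitem[Sonoda et~al.(2025)]{Sonoda} S.~Sonoda, Y.~Hashimoto, I.~Ishikawa and
M.~Ikeda. Why and when deep is better than shallow: implementation-agnostic
state-transition model of deep learning. arXiv:2505.15064.
\bibitem[Talagrand(1993)]{Talagrand} M.~Talagrand. Regularity of infinitely
divisible processes. \emph{Ann. Probab.} 21, 1993.
\bibitem[Tartar(1990)]{Tartar} L.~Tartar. H-measures, a new approach for studying
homogenisation, oscillations and concentration effects in partial differential
equations. \emph{Proc. Roy. Soc. Edinburgh A} 115, 1990.
\bibitem[Telgarsky(2016)]{Telgarsky} M.~Telgarsky. Benefits of depth in neural
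networks. \emph{COLT}, 2016.
\bibitem[Tits(1972)]{Tits} J.~Tits. Free subgroups in linear groups. \emph{J.
Algebra} 20, 1972.
\bibitem[Watrous(2018)]{Watrous} J.~Watrous. \emph{The Theory of Quantum
Information}. Cambridge University Press, 2018.
\bibitem[Zimmer(1984)]{Zimmer} R.~Zimmer. \emph{Ergodic Theory and Semisimple
Groups}. Birkh\"auser, 1984.
\end{thebibliography}

\appendix
\section*{Guide to the appendix}

Appendices~\ref{app:mart} and~\ref{app:dir} provide the two tools.
Appendices~\ref{app:alt}, \ref{app:diss} and~\ref{app:stat} prove the three
theorems in order, and Appendix~\ref{app:ex} checks the examples. We identify
$L^2$ with $L^2(\TT^d)$ and complexify when operators are involved. If depth is
not incompressible, there are $k_n\to\infty$ and subspaces $V_n$ such that
\begin{equation}\label{eq:comp}
\log(1+\dim V_n)=o(k_n),\qquad \EE\dist(\Psi_{k_n},V_n)\to0 .
\end{equation}
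In Appendices~\ref{app:mart} to~\ref{app:diss}, $n$ indexes sequences and is not
a sample size.

\section{Low dimension hides the next layer}\label{app:mart}

For a random element $u$ of $L^2$, let $C(u)=\EE[u\otimes u]$ be its uncentered
covariance operator, so that $\tr(C(u)A)=\EE\langle Au,u\rangle$. In the trace
norm,
\begin{equation}\label{eq:cov}
\tn{C(u)-C(v)}\le\EE\bigl[(\|u\|+\|v\|)\,\|u-v\|\bigr].
\end{equation}
The first lemma is the operator form of a bound for martingales of probability
vectors \citep{Neyman}.

\begin{lemma}[Variation of the covariance]\label{lem:mart}
Let $v$ be a random vector with $\|v\|\le1$, let $(\mathcal F_j)$ be a filtration,
and put $\rho_j=\EE[v\otimes v\mid\mathcal F_j]$. For every subspace $W$ of
dimension at most $r$ and every $s\ge1$,
\[
\frac1s\sum_{j=0}^{s-1}\EE\tn{\rho_{j+1}-\rho_j}
\le4\,\EE\dist(v,W)+\sqrt{\frac{2\log(r+1)}s}.
\]
\end{lemma}

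\begin{proof}
Define $\rho_j'$ in the same way from the orthogonal projection of $v$ onto $W$.
By \eqref{eq:cov}, $\EE\tn{\rho_j-\rho_j'}\le2\EE\dist(v,W)$. The matrices
$\tau_j=\rho_j'\oplus(1-\tr\rho_j')$ form a martingale of positive semidefinite
matrices of trace one and size at most $r+1$. Their entropies
$\mathsf S(\tau_j)=-\tr\tau_j\log\tau_j$ lie in $[0,\log(r+1)]$. The range of
$\tau_{j+1}$ is almost surely contained in that of $\tau_j$. The quantum Pinsker
inequality \citep[Chapter~5]{Watrous} and the martingale property give
\[
\tfrac12\EE\tn{\tau_{j+1}-\tau_j}^2
\le\EE\tr\tau_{j+1}(\log\tau_{j+1}-\log\tau_j)
=\EE\,\mathsf S(\tau_j)-\EE\,\mathsf S(\tau_{j+1}).
\]
Sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For a fixed probability density $q$ and a fixed layer $f$, define the number
\[
\Delta_i(q,f)=\tn{C(\sqrt q\,\psi_{i+1})-C(\sqrt q\,(\psi_i\circ f))}.
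\]
It measures how much the covariance changes when the first layer is revealed to
be $f$.

\begin{lemma}[Revealing one layer]\label{lem:layer}
Let $p_0$ be a probability density such that each $(g_j)_*(p_0\mu)$ almost surely
has a density $p_j$. For $1\le s\le\ell$ and $\dim W\le r$,
\[
\frac1s\sum_{j=0}^{s-1}\EE\,\Delta_{\ell-1-j}(p_j,f_{j+1})
\le4\,\EE\dist(\sqrt{p_0}\,\psi_\ell,W)+\sqrt{\frac{2\log(r+1)}s}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mart} to $v=\sqrt{p_0}\,\psi_\ell$ and
$\mathcal F_j=\sigma(f_1,\dots,f_j)$. The map
$U_j:\sqrt{p_j}\,u\mapsto\sqrt{p_0}\,(u\circ g_j)$ is an $\mathcal F_j$-measurable
isometry from $L^2(\{p_j>0\})$ into $L^2$. The layers are independent, so with
$(q,f)=(p_j,f_{j+1})$ held fixed inside $C$,
\[
\rho_j=U_j\,C(\sqrt q\,\psi_{\ell-j})\,U_j^*,\qquad
\rho_{j+1}=U_j\,C(\sqrt q\,(\psi_{\ell-j-1}\circ f))\,U_j^* .
\]
Conjugation by an isometry preserves the trace norm.
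\end{proof}

\section{Directions of oscillation}\label{app:dir}

This appendix adapts the measures of \citet{Tartar} and \citet{Gerard} to random
functions. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\Pi_R$ be the
orthogonal projection onto the Fourier modes $|\xi|>R$. For a classical
pseudodifferential operator $A$ of order zero on $\TT^d$, let $\sigma_A(x,\xi)$
be its principal symbol, which is homogeneous of degree zero in $\xi$. We use two
standard facts.
\begin{itemize}
\item The map $A\mapsto\sigma_A$ extends to a $C^*$-isomorphism from the norm
closure of these operators, modulo compact operators, onto the continuous
functions on $\TT^d\times\Sp$ \citep{Seeley}.
\item A smooth change of coordinates preserves the class of these operators, and
$\sigma_A$ transforms as a function on the cotangent bundle
\citep[Theorem~18.1.17]{Hormander}.
\end{itemize}

\begin{lemma}[Direction measures]\label{lem:dir}
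Let $\bu=(u_n)$ be random elements of $L^2$ with $\sup_n\EE\|u_n\|^2<\infty$.
There is a finite positive measure $M_\bu$ on $\TT^d\times\Sp$ such that, for all
$A$ as above,
\begin{equation}\label{eq:M}
\int\sigma_A\,dM_\bu=\lim_{R\to\infty}\ulim\EE\langle A\Pi_Ru_n,\Pi_Ru_n\rangle .
\end{equation}
It has the following properties, where in (b) and (c) the $u_n$ are Borel
functions with $|u_n|\le K$.
\begin{enumerate}
\item[(a)] The total variation norm of $M_\bu-M_\bv$ is at most
$\ulim\tn{C(u_n)-C(v_n)}$.
\item[(b)] $M_\bu=m^\bu_x(d\xi)\,dx$ with $m_x^\bu(\Sp)\le K^2$. If $b$ is a real
random function independent of each $u_n$ and $\EE\|b\|^2<\infty$, then
$M_{b\bu}=\EE[b^2]\,M_\bu$.
\item[(c)] If a Borel map $f$ is smooth with invertible derivative on an open set
$O$, then $m_x^{\bu\circ f}=(Df(x)^\top)_*m^\bu_{f(x)}$ for almost every $x\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
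Let $C_\infty$ be the weak operator limit of $C(u_n)$ along $\mathcal U$. It is
positive and has finite trace. For bounded $A$ put
\[
\Lambda_\bu(A)=\ulim\tr(C(u_n)A)-\tr(C_\infty A).
\]
This bounded functional vanishes on operators of finite rank, hence on compact
operators. The operator $A-\Pi_RA\Pi_R$ has finite rank, and
$\tr(C_\infty\Pi_RA\Pi_R)\to0$. So $\Lambda_\bu(A)$ equals the right side of
\eqref{eq:M}, and in particular $\Lambda_\bu$ is positive. The first fact and the
Riesz representation theorem give $M_\bu$ and (a). Directly from the definition,
\begin{equation}\label{eq:conj}
\Lambda_{T\bu}(A)=\Lambda_\bu(T^*AT)\qquad\text{for every bounded operator }T.
\end{equation}

(b) For smooth $\varphi\ge0$, viewed as a multiplication operator,
$\Lambda_\bu(\varphi)\le\ulim\EE\int\varphi|u_n|^2\le K^2\int\varphi$. This gives
the disintegration. If $b$ takes finitely many values, all smooth, the formula
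for $M_{b\bu}$ follows from \eqref{eq:conj} by linearity. Both sides of the
formula are continuous in $b$ for the norm $(\EE\|b\|^2)^{1/2}$, by (a),
\eqref{eq:cov} and $|u_n|\le K$. The general case follows by density.

(c) Let $\chi$ be real and smooth, with compact support in an open subset of $O$
on which $f$ is injective. The operator $Tu=\chi\cdot(u\circ f)$ is bounded. By
the second fact, $T^*AT$ has principal symbol
$\chi(x)^2|\det Df(x)|^{-1}\sigma_A(x,Df(x)^\top\eta)$ at $(f(x),\eta)$. Now
\eqref{eq:conj}, (b) and the substitution $y=f(x)$ give
\[
\iint\chi(x)^2\sigma_A(x,\xi)\,m_x^{\bu\circ f}(d\xi)\,dx
=\iint\chi(x)^2\sigma_A(x,Df(x)^\top\eta)\,m^\bu_{f(x)}(d\eta)\,dx .
\]
Since $A$ and $\chi$ are arbitrary, (c) follows.
\end{proof}

\begin{lemma}[From equal measures to rigidity]\label{lem:rigid}
Under either assumption, let $p$ be stationary and let $\bu$ be uniformly
bounded. Suppose that $pM_\bu=pM_{\bu\circ f}$ for $\nu$-almost every $f$, and that
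$pM_\bu\ne0$. Then there is an invariant direction field over a stationary
density that vanishes wherever $p$ does.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dir}(c), $m^\bu$ satisfies \eqref{eq:field}. The set
$E_1=\{x:p(x)>0,\ m^\bu_x\ne0\}$ has positive volume, and $f(x)\in E_1$ for almost
every $(f,x)$ with $x\in E_1$. The measure $\int f_*(\one_{E_1}p\mu)\,d\nu$ is
therefore carried by $E_1$. It is at most $p\mu$ and has the same mass as
$\one_{E_1}p\mu$, so it equals $\one_{E_1}p\mu$. Normalize $\one_{E_1}p$ and each
$m_x^\bu$.
\end{proof}

\section{Proof of the alternative}\label{app:alt}

Assumption~\ref{ass:fin} is in force. Give $\Omega=F^{\mathbb N}$ the measure
$\nu^{\mathbb N}$, and let $f\omega$ be the sequence $\omega$ with $f$ put in
front. An \emph{equivariant family} is a measurable family of probability
densities $(q_\omega)$ such that
\[
f_*(q_\omega\mu)=q_{f\omega}\,\mu\qquad\text{for all $f\in F$ and almost all }\omega .
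\]
Its mean $p=\EE q_\omega$ is stationary. Theorem~\ref{thm:alt} follows from the
next two statements. It suffices to treat $H=\{h\}$, because enlarging $H$ only
divides $\eps$ in \eqref{eq:inc} by $|H|$.

\begin{lemma}\label{lem:family}
If the layers do not collapse, an equivariant family exists.
\end{lemma}

\begin{proof}
Let $P_fq$ be the density of the absolutely continuous part of $f_*(q\mu)$. This
defines a positive linear contraction of $L^1(\mu)$. Layers map singular measures
to singular measures, so the absolutely continuous part of $(g_j)_*\mu$ has
density $P_{f_j}\cdots P_{f_1}1$. Define a positive contraction of
$L^1(\Omega\times\X)$ by $(\mathbf Pq)_{f\omega}=P_fq_\omega$. Then
$(\mathbf P^j1)_\omega$ has the law of $P_{f_j}\cdots P_{f_1}1$, and the absence of
collapse says that
\[
\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\EE\int\min(\mathbf P^j1,1)\,d\mu>0 .
\]
For a positive contraction of $L^1$ of a probability space, ergodic averages
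converge in measure to an integrable fixed point
\citep[Chapter~3, Theorem~4.9]{Krengel}. Let $q$ be the limit of
$\frac1k\sum_{j=1}^k\mathbf P^j1$. By concavity and bounded convergence,
$\EE\int\min(q,1)\,d\mu>0$.

The mass $t(\omega)=\int q_\omega\,d\mu$ satisfies $t(f\omega)\le t(\omega)$. The
two sides have the same mean, so they agree almost surely. Hence
$f_*(q_\omega\mu)$ has no singular part. Also $t$ is a positive constant, because
the shift on $\Omega$ is ergodic. Divide $q$ by it.
\end{proof}

\begin{proposition}[Local form of the alternative]\label{prop:local}
Let $(q_\omega)$ be an equivariant family with mean $p$, and let $E=\{p>0\}$.
Suppose that no stationary density vanishing outside $E$ carries an invariant
direction field. Then depth is incompressible for every nondegenerate $h$.
\end{proposition}

\begin{proof}
Suppose instead that \eqref{eq:comp} holds. Let $b=\sqrt{q_\omega}$, with $\omega$
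independent of everything else. Almost surely $b$ vanishes outside $E$. For a
random function $u$ with $|u|\le1$, put
\[
\mathcal D(u)=\sum_{f\in F}\nu(f)\,\tn{C(bu)-C(b\,(u\circ f))}.
\]
This is a convex function of the law of $u$. Call an output layer $h'$
\emph{small} if for every $\eta>0$ there are subspaces $W_n$ with
$\log(1+\dim W_n)=o(k_n)$ and
\[
\ulim\EE\dist\bigl(\one_E\,(h'\circ G_{k_n}),W_n\bigr)\le\eta .
\]
Taking $W_n=\one_EV_n$ shows that $h$ is small.

\emph{Step 1: if $h'$ is small, then $\ulim\mathcal D(h'\circ G_{k_n})=0$.}
In this step $\psi_j=h'\circ g_j$. Fix $k$, a subspace $V$ of dimension $r$, and
numbers $\theta\in(0,\frac12)$ and $K>0$. Put
\[
e=\EE\dist(\one_E(h'\circ G_k),V),\qquad
\kappa(K)^2=\EE\int q_\omega\one_{\{q_\omega>K\}}\,d\mu .
\]
Some integer $\ell\in((1-\theta)k,k]$ satisfies
$\EE\dist(\one_E\psi_\ell,V)\le e/\theta$. Apply Lemma~\ref{lem:layer} with
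$s=\ell$, $p_0=q_\omega$ and $W=\sqrt{q_\omega}\,\one_{\{q_\omega\le K\}}V$, and
average over $\omega$. Here $p_j=q_{f_j\cdots f_1\omega}$, so $(p_j,f_{j+1})$ has
the law of $(q_\omega,f)$ with an independent $f\sim\nu$. Therefore
\[
\frac1\ell\sum_{i=0}^{\ell-1}\EE\,\Delta_i(q_\omega,f)
\le\frac{4\sqrt K\,e}\theta+4\kappa(K)+2\sqrt{\frac{\log(r+1)}k}.
\]
The uniform laws on $\{1,\dots,\ell\}$ and on $\{0,\dots,\ell-1\}$ are within
total variation distance $\theta$ and $\theta+2/k$, respectively, of the law of
$J_k$. By the triangle inequality, $\mathcal D(h'\circ G_k)$ is at most the left
side plus $4\theta+4/k$. Take $k=k_n$ and $V=W_n$, and pass to the limit along
$\mathcal U$. Then let $\eta\to0$, and finally $K\to\infty$ and $\theta\to0$.

\emph{Step 2: if $|u_n|\le1$ and $\ulim\mathcal D(u_n)=0$, then}
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\ulim\EE\|\Pi_R(\one_Eu_n)\|^2=0 .
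\end{equation}
Lemma~\ref{lem:dir}(a,b) gives $pM_\bu=pM_{\bu\circ f}$ for every $f\in F$. By
Lemma~\ref{lem:rigid} and the hypothesis, $pM_\bu=0$. Hence
$M_{\one_E\bu}=\one_EM_\bu=0$, and \eqref{eq:tight} is \eqref{eq:M} with $A=I$.

\emph{Step 3: $\chi\circ h$ is small for every uniformly continuous
$\chi:\RR\to[-1,1]$.}
By Steps 1 and 2, \eqref{eq:tight} holds for $u_n=h\circ G_{k_n}$. The functions
$(I-\Pi_R)(\one_Eu_n)$ lie in the unit ball of a finite-dimensional space. So for
every $\eta'>0$ there is a finite set $\mathcal N$ of real functions with
$\ulim\EE\dist(\one_Eu_n,\mathcal N)\le\eta'$. Given $\eta$, choose $L$ such that
$|\chi(t)-\chi(t')|\le\eta/2+L|t-t'|$, and take $\eta'=\eta/(2L)$. The span of
$\{\one_E\,(\chi\circ v):v\in\mathcal N\}$ then serves as $W_n$ for every $n$.

\emph{Step 4: oscillating output layers give a contradiction.}
The distribution function $\Phi$ of $h$ under $p\mu$ is continuous, because $h$
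is nondegenerate. Thus $\Phi\circ h$ is uniform on $[0,1]$ under $p\mu$. The
functions $h_i=\cos(\pi i\,\Phi\circ h)$, $i\ge1$, are orthogonal in $L^2(p\mu)$
with squared norm $\frac12$, and they are small by Step 3. Let $I_N$ be uniform
on $\{1,\dots,N\}$ and independent of the rest. By Step 1 and convexity, there is
$n(N)$ such that
\[
v_N=h_{I_N}\circ G_{k_{n(N)}}\qquad\text{satisfies}\qquad\mathcal D(v_N)\le1/N .
\]
So \eqref{eq:tight} holds for the sequence $(v_N)$.

We claim that each Fourier coefficient of $\one_Ev_N$ tends to zero in mean. Fix
a real function $\varphi$ with $|\varphi|\le1$. For a word $g$ and almost every
$\omega$, the signed measure $g_*(\varphi q_\omega\mu)$ has a density $w$ with
$|w|\le q_{g\omega}$. Let $w'$ be $w$ clipped to $[-Kp,Kp]$. Bessel's inequality
for $w'/p$ in $L^2(p\mu)$ gives $\sum_i(\int h_iw'\,d\mu)^2\le K^2$. Hence
\[
\frac1N\sum_{i=1}^N\Bigl|\int(h_i\circ g)\,\varphi\,q_\omega\,d\mu\Bigr|
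\le\frac K{\sqrt N}+\int(q_{g\omega}-Kp)_+\,d\mu .
\]
For the random word $g=G_{k_{n(N)}}$, the sequence $g\omega$ has the law of
$\omega$. Averaging over $g$ and $\omega$ gives
\[
\EE\Bigl|\int v_N\,\varphi\,p\,d\mu\Bigr|
\le\frac K{\sqrt N}+\EE\int(q_\omega-Kp)_+\,d\mu .
\]
The last term tends to zero as $K\to\infty$, so the left side tends to zero as
$N\to\infty$. Multiples of the functions $\varphi p$ are dense in $L^1(E)$, and
$|v_N|\le1$. This proves the claim.

The claim and \eqref{eq:tight} give $\ulim\EE\|\one_Ev_N\|^2=0$. Since $p$ is
integrable and $|v_N|\le1$, it follows that $\ulim\EE\int v_N^2\,p\,d\mu=0$. But
stationarity gives $\EE\int v_N^2\,p\,d\mu=\frac12$ for every $N$.
\end{proof}

\section{Proof for dissipative layers}\label{app:diss}

Assumption~\ref{ass:smooth} is in force. Suppose that the layers are not rigid
and that \eqref{eq:comp} holds. We show that $\lambda^+=0$. Write $k=k_n$ and
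$u_n=\Psi_k$, and fix $\alpha>0$.

\paragraph{Filters.}
Fix a smooth even function $\beta:\RR^d\to[0,1]$ that equals $1$ for $|\xi|\le1$
and $0$ for $|\xi|\ge2$. Let $L_R$ be the Fourier multiplier $\beta(\xi/R)$, and
put $T_R=I-L_R$. The operator $L_R$ is convolution with a fixed Schwartz function
dilated to scale $1/R$. So $L_R$ and $T_R$ are uniformly bounded on $L^\infty$,
and $\|\nabla L_Ru\|_\infty=O(R)\|u\|_\infty$.

For $a\in C^\infty(\Sp)$, let $\Op(a)$ be the multiplier $a(\xi/|\xi|)$, set to
zero at $\xi=0$. In the strongly convergent sum
$\Op(a)T_R=\sum_{i\ge0}\Op(a)(L_{2^{i+1}R}-L_{2^iR})$, the $i$th term is
convolution with a fixed Schwartz function dilated to scale $1/(2^iR)$. Summing
the first absolute moments of these kernels gives, for Lipschitz $b$,
\begin{equation}\label{eq:commutator}
\|[\Op(a)T_R,\,b]\|_{L^2\to L^2}=O_a(\|\nabla b\|_\infty/R).
\end{equation}
The case $a=1$ also yields
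\begin{equation}\label{eq:weight}
\sup_{|u|\le1}\|T_R(\sqrt p\,u)-\sqrt p\,T_Ru\|\to0\qquad(R\to\infty).
\end{equation}
Indeed, approximate $\sqrt p$ in $L^2$ by smooth functions, and use that $T_R$ is
uniformly bounded on both $L^2$ and $L^\infty$.

\paragraph{Step 1: a filter that almost commutes with the layers.}
Consider $R=e^{\alpha k}k^{2i}$ for integers $0\le i\le\alpha k/(2\log k)$. The
annuli $\{R/k<|\xi|\le Rk\}$ are disjoint, and their number tends to infinity. We
can therefore choose $R=R_n\in[e^{\alpha k},e^{2\alpha k}]$ so that the part $u^0$
of $u_n$ with frequencies in the annulus satisfies $\EE\|u^0\|^2\to0$.

The parts of $u_n$ below and above the annulus satisfy $\|u^-\|_{H^1}=O(R/k)$ and
$\|u^+\|_{H^{-1}}=O(1/(Rk))$ in Sobolev norms. Composition with $f\in F$ is
bounded on $H^1$, $L^2$ and $H^{-1}$. Moreover $\|T_Rw\|=O(1/R)\|w\|_{H^1}$ and
$\|L_Rw\|=O(R)\|w\|_{H^{-1}}$. So $T_R(u_n\circ f)$ and $(T_Ru_n)\circ f$ are both
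within $O(1/k+\|u^0\|)$ of $u^+\circ f$ in $L^2$. Put
\[
v_n=T_Ru_n,\qquad z_n=T_R(\sqrt p\,u_n),\qquad z_n^f=T_R(\sqrt p\,(u_n\circ f)).
\]
The functions $v_n$ and $T_R(u_n\circ f)$ are uniformly bounded, and $p$ is
integrable. With \eqref{eq:weight} we obtain
\begin{equation}\label{eq:z}
\EE\|z_n-\sqrt p\,v_n\|\to0,\qquad
\EE\|z_n^f-\sqrt p\,(v_n\circ f)\|\to0\quad\text{for each }f\in F.
\end{equation}

\paragraph{Step 2: averaging over the revealed layers.}
Fix smooth $\varphi$ on $\TT^d$ and $a$ on $\Sp$ with $|\varphi|,|a|\le1$. For a
probability density $q$ and a function $|u|\le1$, put
\[
Q(q,u)=\bigl\langle\varphi\Op(a)T_R(\sqrt q\,u),\,T_R(\sqrt q\,u)\bigr\rangle .
\]
This is a quadratic form of norm at most one, evaluated at $\sqrt q\,u$. From
this and \eqref{eq:commutator},
\begin{align}
|Q(q,u)-Q(q',u)|&\le2\|q-q'\|_{L^1}^{1/2},\label{eq:Q1}\\
Q(q,u)&=\langle q\,\varphi\Op(a)T_Ru,\,T_Ru\rangle
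+O_a\bigl(\|\sqrt q\|_{C^1}^2/R\bigr).\label{eq:Q2}
\end{align}
Let $\kappa>0$, and choose a smooth positive density $p_0$ with
$\|p_0-p\|_{L^1}\le\kappa^2$. Let $p_j$ be the density of $(g_j)_*(p_0\mu)$, and
put $\bar p_j=\EE p_j$. Stationarity gives $\|\bar p_j-p\|_{L^1}\le\kappa^2$.
Since $F$ is compact, there is $\Gamma>0$ with $p_j\ge e^{-\Gamma(j+1)}$ and
$\|p_j\|_{C^1}\le e^{\Gamma(j+1)}$ for all words. The same bounds hold for
$\bar p_j$.

Take $0<\delta<\min\{\frac12,\alpha/(4\Gamma)\}$ and $s=\lfloor\delta k\rfloor$.
For $j<s$ and $q\in\{p_j,\bar p_j\}$, the error in \eqref{eq:Q2} is
$O(e^{3\Gamma\delta k-\alpha k})=o(1)$. The main term is linear in $q$. Hence,
uniformly over $j<s$ and deterministic $|u|\le1$,
\begin{equation}\label{eq:avg}
|\EE\,Q(p_j,u)-Q(p,u)|\le|Q(\bar p_j,u)-Q(p,u)|+o(1)\le2\kappa+o(1),
\end{equation}
where the last step is \eqref{eq:Q1}. Define
\[
\gamma_i=\int\bigl|\EE\,Q(p,\psi_{i+1})-\EE\,Q(p,\psi_i\circ f)\bigr|\,d\nu(f)\le2 .
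\]
Since $p_j$ and $f_{j+1}$ are independent, \eqref{eq:avg} gives
$\gamma_i\le\EE\Delta_i(p_j,f_{j+1})+4\kappa+o(1)$ for all $i$ and all $j<s$.
Lemma~\ref{lem:layer} with $W=\sqrt{p_0}\,V_n$ now shows that, uniformly in
$s\le\ell\le k$,
\[
\frac1s\sum_{i=\ell-s}^{\ell-1}\gamma_i
\le4\|p_0\|_\infty^{1/2}\,\EE\dist(\psi_\ell,V_n)+4\kappa+o(1).
\]
Sum over $\ell$ and divide by $k$. All but at most $2s$ of the indices $i<k$ occur
in exactly $s$ of these sums. By \eqref{eq:comp},
$\limsup_n\frac1k\sum_{i<k}\gamma_i\le4\kappa+4\delta$. Let $\delta\to0$ and then
$\kappa\to0$. Shifting the depth by one changes an average over depths by at most
$2/k$, so
\begin{equation}\label{eq:Qinv}
\int\bigl|\EE\,Q(p,u_n)-\EE\,Q(p,u_n\circ f)\bigr|\,d\nu(f)\to0 .
\end{equation}

\paragraph{Step 3: there is no energy at exponentially high frequencies.}
Take countably many pairs $(\varphi,a)$ whose products span a dense subspace of
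the continuous functions on $\TT^d\times\Sp$. Pass to a subsequence along which
the integrand in \eqref{eq:Qinv} tends to zero for all these pairs and
$\nu$-almost every $f$. Form the direction measures along this subsequence.

The functions $z_n$ and $z_n^f$ have no frequencies below $R_n$, and
$R_n\to\infty$. So \eqref{eq:M} gives
$\ulim\EE\,Q(p,u_n)=\int\varphi\,a\,dM_{\mathbf z}$, and likewise for $u_n\circ f$
and $\mathbf z^f$. By \eqref{eq:z} and Lemma~\ref{lem:dir}(a,b),
\[
pM_\bv=M_{\mathbf z}=M_{\mathbf z^f}=pM_{\bv\circ f}\qquad\text{for $\nu$-almost every }f.
\]
The layers are not rigid, so $M_{\mathbf z}=0$ by Lemma~\ref{lem:rigid}. Thus
$\ulim\EE\|z_n\|^2=0$. By \eqref{eq:z}, along a further subsequence,
\begin{equation}\label{eq:low}
\EE\int|u_n-L_Ru_n|\,p\,d\mu\to0 .
\end{equation}

\paragraph{Step 4: the entropy vanishes.}
Let $x\sim p\mu$ be independent of the network. For a finite partition
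$\mathcal P$, let $Z_j$ be the cell containing $g_j(x)$. With $\mathsf H$ denoting
Shannon entropy and $\mathbf f=(f_1,f_2,\dots)$, put
\[
\mathsf h(\mathcal P)=\lim_{k\to\infty}\tfrac1k\,\mathsf H(Z_1,\dots,Z_k\mid\mathbf f).
\]
The entropy of the random system is $\sup_{\mathcal P}\mathsf h(\mathcal P)$, and
it suffices to take dyadic grids. Pesin's formula for random diffeomorphisms
states that, for an absolutely continuous stationary measure, this entropy equals
the mean sum of the positive Lyapunov exponents (\citealp{LY};
\citealp[Chapter~IV]{LQ}). Its integrability conditions hold because $F$ is
compact. In particular the entropy is at least $\lambda^+$. It remains to show
that $\mathsf h(\mathcal P)=0$ for each dyadic grid $\mathcal P$.

Let $\mathcal Q_n$ be the grid of $\lceil e^{3\alpha k}\rceil^d$ equal cubes. Let
$y$ be a conditionally independent copy of $x$ given its cube
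$\mathcal Q_n(x)$. The function $L_Ru_n$ is $O(e^{2\alpha k})$-Lipschitz, so
\eqref{eq:low} gives $\EE|u_n(x)-u_n(y)|\to0$. The functions in $H$ embed the
torus, so the distance between $G_k(x)$ and $G_k(y)$ tends to zero in probability.
The point $G_k(x)$ has law $p\mu$, for which the cell boundaries of $\mathcal P$
are null. Hence the probability $\pi_n$ that $G_k(x)$ and $G_k(y)$ lie in
different cells of $\mathcal P$ tends to zero.

Given $\mathcal Q_n(x)$ and $\mathbf f$, the cell of $g_j(y)$ is a randomized guess
for $Z_j$. Its error probability, averaged over $j\le k$, is $\pi_n$. Fano's
inequality and concavity of the binary entropy $\mathsf H_2$ give
\[
\frac1k\mathsf H(Z_1,\dots,Z_k\mid\mathbf f)
\le\frac{\log|\mathcal Q_n|}k+\frac1k\sum_{j=1}^k\mathsf H(Z_j\mid\mathcal Q_n(x),\mathbf f)
\le\frac{\log|\mathcal Q_n|}k+\mathsf H_2(\pi_n)+\pi_n\log|\mathcal P| .
\]
Therefore $\mathsf h(\mathcal P)\le3d\alpha$. Since $\alpha>0$ was arbitrary,
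Theorem~\ref{thm:diss} follows. \qed

\section{Proof of the statistical consequences}\label{app:stat}

The class $\calH_k$ contains more than $e^{ck}$ functions at mutual distance at
least $\eps/2$. Otherwise the span of a maximal separated set would violate
\eqref{eq:inc}.

(i) Keep $N=\lceil e^{c_2k}\rceil$ of these functions, where
$c_2=\min\{c,\eps^4/2048\}$. By Hoeffding's inequality, a given pair has mean
squared difference below $\eps^2/8$ on $S$ with probability at most
$e^{-n\eps^4/512}$. For $n\ge k$ and $k$ large, no pair does so with probability
at least $\frac12$. The Sudakov minoration for random signs \citep{Talagrand}
states that $N$ vectors $t_j\in[-1,1]^n$ at mutual Euclidean distance at least
$\rho$ satisfy
$\EE\max_j\langle\sigma,t_j\rangle\ge c_0\min\{\rho\sqrt{\log N},\rho^2\}$, with
$c_0$ universal. Apply it with $\rho=\eps\sqrt{n/8}$ and divide by $n$.

(ii) The Kullback--Leibler divergence between the sample laws of two targets is
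$n\|\psi-\psi'\|^2/2\le2n$. For $n\le ck/8$ and $k$ large, Fano's inequality shows
that a uniform member of the separated set is misidentified with probability at
least $\frac12$. When the member nearest to $\hat\psi$ is not $\psi$, we have
$\|\hat\psi-\psi\|\ge\eps/4$.

(iii) The subspace containing $\hat\psi$ is independent of $\Psi_k$. Condition on
it and apply \eqref{eq:inc}.

(iv) We have $|\calH_k|\le|H|(|F|+1)^k$, so the maximal inequality for
sub-Gaussian variables bounds $\erad_S(\calH_k)$. The excess empirical squared
loss of $\psi'$ over the target $\psi$ is an average of independent, uniformly
sub-Gaussian variables with mean $\|\psi'-\psi\|^2$. The same inequality gives
$\EE\|\hat\psi-\psi\|^2=O(\sqrt{k/n})$ for least squares.

(v) If $\ell\le c_1k$ and $c_1$ is small, then $|\calH_\ell|\le e^{ck}$, and
\eqref{eq:inc} applies. \qed

\section{Worked examples}\label{app:ex}

\paragraph{Coupling layers (Example~\ref{ex:coupling}).}
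Both layers are volume-preserving bijections. Let $Z$ be the set of $(s,t)$ at
which $Da(s)$ and $Db(t)$ are both invertible; it has positive volume. Let $E$ be
the union of its images under the group generated by the two layers. Then
$q_\omega=\one_E/\mu(E)$ is an equivariant family. We check the hypothesis of
Proposition~\ref{prop:local}.

Suppose that $(m_x)$ is an invariant field over a stationary density $p'$ with
$E_1=\{p'>0\}\subset E$. Up to null sets, both layers map $E_1$ into itself.
They preserve volume, so $E_1$ is invariant under the group, and hence
$\mu(E_1\cap Z)>0$.

Let $f(s,t)=(s,t+a(s))$, and write points of $\Sp$ as $(\xi,\eta)$. The set
$Y=E_1\cap\{\det Da(s)\ne0\}$ is $f$-invariant. By \eqref{eq:field},
$m_{f^j(x)}$ is the image of $m_x$ under the action of
\[
(\xi,\eta)\mapsto(\xi-j\,Da(s)^\top\eta,\ \eta).
\]
So $\Theta(x)=\int|\eta|\,dm_x$ satisfies $\Theta(f^j(x))\to0$ for almost every
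$x\in Y$. Since $\int_Y\Theta\,d\mu=\int_Y\Theta\circ f^j\,d\mu$, the measure $m_x$
is carried by $\{\eta=0\}$ for almost every $x\in Y$. The same argument for the
other layer shows that $m_x$ is carried by $\{\xi=0\}$ for almost every
$x\in E_1\cap Z$. These two subsets of $\Sp$ are disjoint, which is a
contradiction.

\paragraph{Non-invertible layers (Example~\ref{ex:expanding}).}
The densities $p_j$ of $(g_j)_*\mu$ satisfy
$p_{j+1}(y)=\sum_{f_{j+1}(x)=y}p_j(x)/|\det Df_{j+1}(x)|$. The inverse branches
contract, so $\|\nabla\log p_{j+1}\|_\infty\le\theta\|\nabla\log p_j\|_\infty+O(1)$
for some $\theta<1$. Thus the $p_j$ are uniformly bounded below, and there is no
collapse.

Suppose that $(m_x)$ is an invariant field over $p$. The doubling map preserves
volume and is ergodic, and it maps $\{p>0\}$ into itself. So $p>0$ almost
everywhere, and the identity $m_x=m_{2x}$ makes the field constant. This constant
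measure is fixed by $Df(x)^\top$ for almost every $x$, and by continuity for every
$x$, contrary to the hypothesis. Theorem~\ref{thm:alt} applies.

\paragraph{Residual layers (Example~\ref{ex:residual}).}
The bias makes each new state uniform and independent of the earlier states and
residual maps. Hence $p=1$ is stationary, the Jacobians along a trajectory are
independent copies of $A$, and $\lambda^+>0$. In \eqref{eq:field}, varying $b$
moves $f(x)$ over the whole torus while $m_x$ and $Df(x)$ stay fixed. An invariant
field would therefore be constant and almost surely fixed by $A^\top$. This is
excluded, so Theorem~\ref{thm:diss} applies.

Finally, $\EE\det A=1$, and the density $p_j$ of $(g_j)_*\mu$ satisfies
$\EE\int\sqrt{p_j}\,d\mu=(\EE\sqrt{\det A})^j$. This tends to zero unless
$\det A=1$ almost surely. Since $\min(p_j,1)\le\sqrt{p_j}$, the layers then
collapse.

\end{document}
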